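\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\bar w}
\newcommand{\bg}{\bar g}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Curriculum Learning with Convex Loss Functions:\\ Two Difficulty Scores Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weinshall and Amir distinguished the \emph{global} difficulty of an example, its loss under the optimal hypothesis, from its \emph{local} difficulty, its loss under the current hypothesis. They showed that the two scores have opposite effects on a single step of stochastic gradient descent (SGD). We determine, up to logarithmic factors, how much a curriculum can gain over an entire run. Our curriculum accepts each arriving example with a probability that is a clipped affine function of the difference between the two scores. It uses no gradients and no memory. For convex losses with a smooth risk and bounded gradients at the optimum, it improves the rate of SGD from $T^{-1/2}$ to $\tilde O(T^{-2/3})$, and under strong convexity from $T^{-1}$ to $\tilde O(T^{-2})$. No symmetry or non-degeneracy of the noise is assumed, and the individual losses may be non-smooth. For smooth losses we prove matching lower bounds in all parameters, which hold even for a teacher who knows everything and chooses every example. We also show that in the worst case neither score alone improves on uniform sampling, and neither does greedy selection with a constant step size. When the global score comes from an imperfect reference model, the learner matches the excess risk of that model, up to a constant factor, at the accelerated rate.
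\end{abstract}

\section{Introduction}

Curriculum learning proposes that a learner can be trained faster if its examples are chosen according to their difficulty \citep{bengio}. The evidence is mixed. Some methods favor easy examples \citep{kumar,hacohen}, others favor hard ones \citep{shrivastava}, and in several benchmarks the order makes little difference \citep{wu}.

\citet{wa} observed that two different quantities go by the name of difficulty. The global score $\Psi$ is the loss of the optimal hypothesis on the example, and the local score $\Upsilon$ is the loss of the current hypothesis. For linear regression and the hinge loss they proved, under suitable conditions, that one step of SGD makes more progress when $\Psi$ is low, and, given $\Psi$, when $\Upsilon$ is high. They suggested designing methods that use both scores.

A one-step analysis leaves the main questions open. Biased sampling changes the objective, so a sequence of favorable steps need not lead to the optimum quickly. Can a curriculum improve the \emph{rate} of convergence for general convex losses? How should the scores be combined? How much is lost by describing an example with only two numbers?

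We answer these questions in the worst-case sense. Our curriculum inspects a stream of independent examples and passes each one to the learner with probability
\[
\tfrac12+(\Upsilon-\Psi)/\tau,\qquad\text{clipped to }[\tfrac14,\tfrac34],
\]
where $\tau$ is proportional to the step size $\eta$. The learner runs ordinary SGD. Uniform sampling leaves an excess risk of order $\eta$, known as the noise floor. We prove that this curriculum lowers the floor to order $\eta^2$, up to a logarithm, and that no teacher can improve on the resulting rates. Table~\ref{tab} summarizes the results. They do not conflict with statistical lower bounds, because the global scores carry information about the optimum.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
The teacher observes & Convex & $\mu$-strongly convex\\
\midrule
nothing, only $\Psi$, or only $\Upsilon$ & $GR/\sqrt T$ & $G^2/(\mu T)$\\
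the number $\Upsilon-\Psi$ & $(\beta dG^2R^4/T^2)^{1/3}$ & $\beta dG^2/(\mu T)^2$\\
everything & $(\beta dG^2R^4/T^2)^{1/3}$ & $\beta dG^2/(\mu T)^2$\\
\bottomrule
\end{tabular}
\caption{Best worst-case excess risk of SGD after $T$ rounds, for large $T$ and up to logarithmic factors. Losses are $\beta$-smooth on $\R^d$, $d\ge2$, and step sizes are at most $1/\beta$. Here $G$ bounds the gradients at the optimum and $R$ bounds the initial distance from it.}
\label{tab}
\end{table}

The reason for the acceleration is that near the optimum, $\Upsilon-\Psi$ approximates the inner product between the example's gradient noise and the learner's current error. This is the quantity needed to make successive noise vectors cancel. The error of the approximation is not negligible at the scale of interest, and the proof relies on convexity to control it.

\paragraph{Related Work.}
Benefits of curricula have been established in specific models, including teacher-student networks \citep{saglietti} and parities \citep{cornacchia}. The difference $\Upsilon-\Psi$, with a reference model in place of the optimum, is the reducible loss of \citet{mindermann}, who select the examples on which it is largest. \citet{yengera} combine the two scores in teaching by demonstration. \citet{wei} show that the exact minimizer of a distributionally robust version of the reducible loss comes within $\tilde O(1/n)$ of the reference model on $n$ samples. That result concerns generalization and gives no rate for SGD. \citet{gower} use $\Upsilon-\Psi$ to set the step size of SGD, and without interpolation they obtain the usual rates $T^{-1/2}$ and $T^{-1}$.

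In iterative machine teaching \citep{liu}, an omniscient teacher greedily picks the example that brings the learner closest to the optimum. Convergence is exponential when the pool of examples is rich enough. We make no such assumption, and show that without it the greedy teacher can be much worse than our rule.

The exponents $2/3$ and $2$ also appear in GraB \citep{lu}, which reorders a finite training set between epochs by balancing its gradient vectors. Our teacher sees one number per example and sees each example once, and our guarantee is for the population risk. \citet{cha} prove a lower bound of order $\beta G^2/(\mu T)^2$ for arbitrary permutations with a constant step size. Our lower bound gains the factor $d$, and allows arbitrary repetitions and varying step sizes. Like that of \citet{rajput}, it uses non-quadratic curvature to turn oscillation into drift.

The upper bound borrows two ideas. The affine acceptance probability and the linear recursion behind Lemma~\ref{lem:walk} are adapted from the self-balancing walk of \citet{als}; see \citet{dwivedi} and \citet{smirnov} for other ways to reduce discrepancy by discarding samples. Comparing the iterates with a moving perturbation of the optimum follows \citet{mishchenko}.

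Section~\ref{sec:defs} sets up the model. Section~\ref{sec:upper} analyzes the curriculum, and Section~\ref{sec:lower} proves the lower bounds.

\section{Notations and Definitions}
\label{sec:defs}

Examples $X$ are drawn from a distribution $\cD$. The loss $L(X,w)$ is convex in $w\in\R^d$ and integrable in $X$. The risk $L_\cD(w)=\E L(X,w)$ has a minimizer $\bw$, and $\eps(w)=L_\cD(w)-L_\cD(\bw)$ is the excess risk. We write $g(X,w)$ for a measurable choice of subgradient. Norms are Euclidean, logarithms are natural, and $c,C$ denote positive universal constants. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

Following \citet{wa}, the global and local difficulty scores at time $t$ are
\[
\Psi(X)=L(X,\bw),\qquad \Upsilon_t(X)=L(X,w_t).
\]
We allow the teacher to use any fixed estimate $\hat\Psi(X)$ of the global score. Its quality is measured through a reference hypothesis $u$ by
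\[
\delta=\eps(u)+\E\,|\hat\Psi(X)-L(X,u)|.
\]
The ideal case is $u=\bw$, $\hat\Psi=\Psi$ and $\delta=0$. If the scores are the losses of a previously trained model $u$, then $\delta$ is the excess risk of that model.

We make three assumptions.
\begin{description}
\item[(A1)] Each $L(X,\cdot)$ is the sum of a convex $\beta$-smooth function and a convex $G$-Lipschitz function. Either may be zero.
\item[(A2)] There are subgradients $\bg(X)$ of $L(X,\cdot)$ at $\bw$ with $\E\bg(X)=0$ and $\nrm{\bg(X)}\le G$.
\item[(A3)] There are a vector $a$ and a matrix $H\succeq0$ with $\tr H\le\Lambda$ such that, for all $z$,
\[
L_\cD(u+z)\le L_\cD(u)+a\cdot z+\tfrac12z^\top Hz .
\]
\end{description}
Assumption (A3) concerns the risk only, and only around the point $u$. For $\beta$-smooth losses it holds with $\Lambda=\beta d$, but $\Lambda$ can be much smaller. Some results also use the following condition, which is implied by $\mu$-strong convexity of the risk.
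\begin{description}
\item[(A4)] $\eps(w)\ge\frac\mu2\nrm{w-\bw}^2$ for all $w$, where $\mu>0$.
\end{description}
Comparing growth at infinity shows that $\mu\le\beta$ and $\mu\le\Lambda$.

Let $\Pi$ denote the projection of $\R$ onto $[\frac14,\frac34]$. In round $t=0,\dots,T-1$, the \emph{two-score curriculum} draws a fresh example $X_t\sim\cD$ and then a Bernoulli variable $b_t$ with mean $p_t$, and the learner makes a step if $b_t=1$:
\begin{equation}
\label{eq:rule}
p_t=\Pi\Big(\frac12+\frac{\Upsilon_t(X_t)-\hat\Psi(X_t)}{\tau}\Big),\qquad
w_{t+1}=w_t-\eta\,b_t\,g(X_t,w_t).
\end{equation}
Thus $T$ counts all the examples drawn, including the rejected ones. Throughout Section~\ref{sec:upper} we assume (A1)--(A3) and
\begin{equation}
\label{eq:par}
T\ge2,\qquad 0<\eta\le\frac1{12\beta},\qquad \tau\ge96\,\eta G^2\log T .
\end{equation}

\section{A Curriculum Based on Both Scores}
\label{sec:upper}

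\subsection{The gradient noise does not accumulate}

We first isolate the effect of the noise vectors $\bg_t=\bg(X_t)$ in an auxiliary walk $z_t$, and show that its variance in every direction is bounded independently of $t$. The walk is used only in the analysis. It is driven by the same examples and coins as the learner:
\begin{equation}
\label{eq:walk}
z_0=0,\qquad q_t=\frac12+\frac{\bg_t\cdot z_t}{\tau},\qquad
z_{t+1}=z_t-\eta\,(q_t+b_t-p_t)\,\bg_t .
\end{equation}
The number $q_t$ is a linearized version of $p_t$, and it is not clipped. Let $\omega_t=q_t-\Pi q_t$.

\begin{lemma}
\label{lem:walk}
For every $t$ we have $\E z_t=0$, \ $\E z_tz_t^\top\preceq\eta\tau I$, and $\E\omega_t^2\le T^{-3}/100$.
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}
\label{eq:mgf}
\E\exp(\theta\cdot z_t)\le\exp\big(\eta\tau\nrm\theta^2/2\big)\qquad\text{whenever }\nrm\theta\le\frac1{\eta G}.
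\end{equation}
This is clear for $t=0$. Let $A_t=I-\frac\eta\tau\bg_t\bg_t^\top$ and $s=\eta\,\theta\cdot\bg_t$. Then $0\preceq A_t\preceq I$, $|s|\le1$, $\E s=0$, and
\[
\theta\cdot z_{t+1}=(A_t\theta)\cdot z_t-\frac s2-s(b_t-p_t).
\]
Given the past and $X_t$, the variable $b_t-p_t$ is centered and lies in an interval of length one. By Hoeffding's lemma, the conditional mean of $e^{-s(b_t-p_t)}$ is at most $e^{s^2/8}$, whatever the value of $p_t$. Next,
\[
\nrm{A_t\theta}^2\le\theta^\top A_t\theta=\nrm\theta^2-\frac{s^2}{\eta\tau}.
\]
Since $z_t$ is independent of $X_t$, we may condition on $X_t$ and apply the induction hypothesis to $A_t\theta$. This gives
\[
\E e^{\theta\cdot z_{t+1}}\le e^{\eta\tau\nrm\theta^2/2}\;\E e^{-s/2-3s^2/8}
\le e^{\eta\tau\nrm\theta^2/2}\;\E\Big(1-\frac s2\Big)=e^{\eta\tau\nrm\theta^2/2},
\]
where we used $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. This proves \eqref{eq:mgf}. Expanding it at $\theta=0$ gives the first two claims.

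Let $K=\tau/(\eta G^2)\ge96\log T>64$. Conditioning on $X_t$ and taking $\theta=\pm\bg_t/(4\eta G^2)$ in \eqref{eq:mgf}, we get $\E\exp(\frac K4|q_t-\frac12|)\le2e^{K/32}$. Since $|\omega_t|=(|q_t-\frac12|-\frac14)_+$ and $(x_+)^2\le e^x$,
\[
\E\omega_t^2\le\frac{16}{K^2}\cdot2e^{K/32-K/16}\le\frac{1}{100\,T^3}.\qedhere
\]
\end{proof}

\subsection{The noise floor is quadratic in the step size}

The main theorem bounds the excess risk of the whole run. We prove it by showing that $w_t$ tracks the moving point $u+z_t$. For a fixed example $X$, let
\[
B(w)=L(X,w)-L(X,\bw)-\bg(X)\cdot(w-\bw).
\]
The function $B$ is convex and non-negative, its mean over $X$ is $\eps(w)$, and $v=g(X,w)-\bg(X)$ is a subgradient of $B$ at $w$. With $\gamma$ a standard Gaussian vector in $\R^d$, define
\[
M(w')=\min\big\{\,2\,\E_\gamma B(w'+8\eta G\gamma),\ \ 2B(w')+12\eta G^2\,\big\}.
\]
The next lemma strengthens the subgradient inequality by a term that will pay for the second-order effect of a step, even when the loss is not smooth.

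\begin{lemma}
\label{lem:slack}
For all $X$, $w$ and $w'$,
\[
v\cdot(w-w')\ge B(w)-M(w')+\tfrac32\eta\nrm v^2 .
\]
\end{lemma}

\begin{proof}
Split $B=B_1+B_2$ and $v=v_1+v_2$ according to (A1). Both $B_i$ are convex and non-negative, $B_1$ is $\beta$-smooth, $v_i$ is a subgradient of $B_i$ at $w$, and $\nrm{v_2}\le2G$. For every vector $h$,
\begin{equation}
\label{eq:sub}
v_i\cdot(w-w')\ge B_i(w)-B_i(w'+h)+v_i\cdot h .
\end{equation}
A non-negative $\beta$-smooth function satisfies $\nrm{\nabla B_1}^2\le2\beta B_1$, and hence $B_1(w'+h)\le2B_1(w')+\beta\nrm h^2$. Taking $h=v_1/(2\beta)$ and using $1/(4\beta)\ge3\eta$,
\begin{equation}
\label{eq:b1}
v_1\cdot(w-w')\ge B_1(w)-2B_1(w')+3\eta\nrm{v_1}^2 .
\end{equation}
By Jensen's inequality, \eqref{eq:b1} remains true with $\E_\gamma B_1(w'+8\eta G\gamma)$ in place of $B_1(w')$.

For $i=2$ take $h=\pm8\eta G\gamma$, with the sign chosen so that $v_2\cdot h\ge0$. Bound $B_2(w'+h)$ by the sum of its values for the two signs, and average over $\gamma$. Since $\E|v_2\cdot\gamma|=\sqrt{2/\pi}\,\nrm{v_2}\ge3\nrm{v_2}^2/(8G)$,
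\[
v_2\cdot(w-w')\ge B_2(w)-2\,\E_\gamma B_2(w'+8\eta G\gamma)+3\eta\nrm{v_2}^2 .
\]
Alternatively, $h=0$ in \eqref{eq:sub} gives
\[
v_2\cdot(w-w')\ge B_2(w)-2B_2(w')-12\eta G^2+3\eta\nrm{v_2}^2 .
\]
Add each of these to the corresponding form of \eqref{eq:b1}, and use $\nrm v^2\le2\nrm{v_1}^2+2\nrm{v_2}^2$.
\end{proof}

We next compare the true acceptance probability with the linearized one. They need not be close. The following lemma shows that their difference nevertheless does no harm.

\begin{lemma}
\label{lem:key}
Fix $X$, $w$ and $z$. Let $r=w-u-z$, $\zeta=B(u)+\hat\Psi(X)-L(X,u)$, and
\[
\tilde p=\frac12+\frac{L(X,w)-\hat\Psi(X)}\tau,\qquad p=\Pi\tilde p,\qquad q=\frac12+\frac{\bg\cdot z}\tau .
\]
Then
\[
p\,v\cdot r+(p-\Pi q)\,\bg\cdot r\ \ge\ \frac14B(w)-\frac34M(u+z)-\frac12|\zeta|
+\frac32\eta\Big(p\nrm v^2+G^2(p-\Pi q)^2\Big).
\]
\end{lemma}

\begin{proof}
By the definition of $B$, we have $L(X,w)-\hat\Psi(X)=B(w)-\zeta+\bg\cdot(r+z)$. Therefore
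\[
\bg\cdot r=\tau(\tilde p-q)-B(w)+\zeta .
\]
The map $\Pi$ is non-decreasing and $1$-Lipschitz, so $(p-\Pi q)(\tilde p-q)\ge(p-\Pi q)^2$. Also $|p-\Pi q|\le\frac12$. Hence
\[
(p-\Pi q)\,\bg\cdot r\ge\tau(p-\Pi q)^2-(p-\Pi q)B(w)-\tfrac12|\zeta| .
\]
Add $p$ times the inequality of Lemma~\ref{lem:slack} with $w'=u+z$. The terms $pB(w)$ cancel, leaving $(\Pi q)B(w)\ge\frac14B(w)$. Finally, use $p\le\frac34$ and $\tau\ge\frac32\eta G^2$.
\end{proof}

Define the noise floor of the curriculum as
\begin{equation}
\label{eq:floor}
\cN=4\delta+\min\Big\{\,3\Lambda\eta\tau+\frac{\eta G^2}{T^2},\ \ 20\,\eta G^2\Big\}.
\end{equation}
For the smallest $\tau$ allowed by \eqref{eq:par}, the term $3\Lambda\eta\tau$ equals $288\,\Lambda\eta^2G^2\log T$. The second entry of the minimum is, up to a constant, the usual floor of SGD.

\begin{lemma}
\label{lem:rec}
Let $u_t=u+z_t$ if the first entry attains the minimum in \eqref{eq:floor}, and $u_t=u$ otherwise. Let $D_t=\E\nrm{w_t-u_t}^2$. Then $\E\eps(u_t)\le\cN/4$ and
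\begin{equation}
\label{eq:rec}
D_{t+1}\le\Big(1+\frac1T\Big)D_t-\frac\eta2\,\E\eps(w_t)+\eta\,\cN .
\end{equation}
\end{lemma}

\begin{proof}
For each $t$ the vectors $w_t$ and $z_t$ are bounded, so all the expectations below are finite. Write $r_t=w_t-u_t$, and omit the index $t$ from the other quantities in Lemma~\ref{lem:key}. Since $X_t$ is independent of the past, $\E B(w_t)=\E\eps(w_t)$ and $\E|\zeta|\le\delta$.

\textbf{Case 1:} $u_t=u+z_t$. Subtracting \eqref{eq:walk} from \eqref{eq:rule}, the terms $b\,\bg$ cancel:
\[
r_{t+1}=r_t-\eta\big[\,b\,v+(p-\Pi q)\,\bg-\omega\,\bg\,\big].
\]
Averaging over the coin $b$,
\begin{align*}
\E_b\nrm{r_{t+1}}^2\le{}&\nrm{r_t}^2-2\eta\big[p\,v\cdot r_t+(p-\Pi q)\,\bg\cdot r_t\big]+2\eta\omega\,\bg\cdot r_t\\
&+3\eta^2\big[p\nrm v^2+G^2(p-\Pi q)^2+G^2\omega^2\big].
\end{align*}
Apply Lemma~\ref{lem:key} and the inequality $2\eta\omega\,\bg\cdot r_t\le\nrm{r_t}^2/T+T\eta^2G^2\omega^2$ to obtain
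\[
\E_b\nrm{r_{t+1}}^2\le\Big(1+\frac1T\Big)\nrm{r_t}^2-\frac\eta2B(w_t)+\frac{3\eta}2M(u_t)+\eta|\zeta|+(T+3)\eta^2G^2\omega^2 .
\]
By Lemma~\ref{lem:walk}, $(T+3)\E\omega^2\le T^{-2}$. By the same lemma, (A3), and $64\eta G^2\le\tau$,
\[
\E M(u_t)\le2\,\E\eps(u+z_t+8\eta G\gamma)\le2\eps(u)+\Lambda(\eta\tau+64\eta^2G^2)\le2\delta+2\Lambda\eta\tau .
\]
This proves \eqref{eq:rec}. In the same way $\E\eps(u_t)\le\delta+\Lambda\eta\tau/2\le\cN/4$.

\textbf{Case 2:} $u_t=u$. Now $r_{t+1}=r_t-\eta b(v+\bg)$, so
\[
\E_b\nrm{r_{t+1}}^2\le\nrm{r_t}^2-2\eta\big[p\,v\cdot r_t+(p-\tfrac12)\,\bg\cdot r_t\big]-\eta\,\bg\cdot r_t+2\eta^2p\nrm v^2+2\eta^2G^2 .
\]
The term $\bg\cdot r_t$ has mean zero. Lemma~\ref{lem:key} with $z=0$, together with $\E M(u)\le2\delta+12\eta G^2$, gives \eqref{eq:rec}. Also $\eps(u)\le\delta\le\cN/4$.
\end{proof}

Solving this recursion yields our main result. Let $\hat w_s=\frac1{T-s}\sum_{t=s}^{T-1}w_t$.

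\begin{theorem}
\label{thm:main}
Assume (A1)--(A3) and \eqref{eq:par}, and let $\nrm{w_0-u}\le R$. Then SGD with the two-score curriculum satisfies
\[
\E\eps(\hat w_0)\le\frac{6R^2}{\eta T}+6\,\cN .
\]
If in addition (A4) holds, $T$ is even and $\eta\mu T\ge16$, then
\[
\E\eps(\hat w_{T/2})\le\mu R^2e^{-\eta\mu T/32}+20\,\cN,\qquad
\E\nrm{w_T-\bw}^2\le2R^2e^{-\eta\mu T/16}+\frac{37\,\cN}\mu .
\]
\end{theorem}

\begin{proof}
Multiply \eqref{eq:rec} by $(1+1/T)^{-(t+1)}$, which lies in $[1/e,1]$, and sum over $s\le t<T$. By convexity of $\eps$ and $2e\le6$,
\begin{equation}
\label{eq:avg}
\E\eps(\hat w_s)\le\frac{6D_s}{\eta(T-s)}+6\,\cN .
\end{equation}
Since $D_0\le R^2$, taking $s=0$ proves the first claim.

Under (A4),
\[
D_t\le2\,\E\nrm{w_t-\bw}^2+2\,\E\nrm{u_t-\bw}^2\le\frac4\mu\Big(\E\eps(w_t)+\frac\cN4\Big).
\]
Substituting this lower bound on $\E\eps(w_t)$ into \eqref{eq:rec}, and using $1/T\le\eta\mu/16$, gives $D_{t+1}\le(1-\frac{\eta\mu}{16})D_t+\frac98\eta\cN$. As $\eta\mu\le1$, it follows that
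\[
D_t\le R^2e^{-\eta\mu t/16}+\frac{18\,\cN}\mu .
\]
For $s=T/2$ the right side of \eqref{eq:avg} is at most $\frac34\mu D_{T/2}+6\cN$, which gives the second claim. The third follows from $\E\nrm{w_T-\bw}^2\le2D_T+\frac4\mu\E\eps(u_T)$.
\end{proof}

In the following corollaries $\tau=96\,\eta G^2\log T$.

\begin{corollary}
\label{cor:convex}
There is a step size, depending only on $\beta,G,\Lambda,R,T$, for which
\[
\E\eps(\hat w_0)\le C\left[\delta+\frac{\beta R^2+GR}T+\min\Big\{\frac{GR}{\sqrt T},\ \Big(\frac{\Lambda G^2R^4\log T}{T^2}\Big)^{1/3}\Big\}\right].
\]
\end{corollary}

\begin{proof}
For the first entry of the minimum take $\eta=\min\{\frac1{12\beta},\frac R{G\sqrt T}\}$ in Theorem~\ref{thm:main}. For the second take $\eta=\min\{\frac1{12\beta},\frac RG,(\frac{R^2}{\Lambda G^2T\log T})^{1/3}\}$.
\end{proof}

\begin{corollary}
\label{cor:strong}
Assume (A4), and let $\ell=\log(T+\mu^2R^2T^2/G^2)$. If $T\ge384\,\ell\beta/\mu$ is even and $\eta=32\ell/(\mu T)$, then
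\[
\E\eps(\hat w_{T/2})+\mu\,\E\nrm{w_T-\bw}^2\le C\left[\delta+\min\Big\{\frac{G^2\ell}{\mu T},\ \frac{\Lambda G^2\ell^3}{\mu^2T^2}\Big\}\right].
\]
\end{corollary}

\begin{proof}
The conditions of Theorem~\ref{thm:main} hold, and $\mu R^2e^{-\ell}\le G^2/(\mu T^2)$. Substitute $\eta$ into \eqref{eq:floor}, and use $\log T\le\ell$ and $\mu\le\Lambda$.
\end{proof}

For example, suppose that the scores come from a model $u$ with excess risk $O(G^2/(\mu N))$, the usual guarantee after training on $N$ examples. By Corollary~\ref{cor:strong}, a new learner reaches the same order of excess risk after only $\tilde O(\sqrt{\Lambda N/\mu}+\beta/\mu)$ examples. The reference model is accessed only through its losses.

\subsection{Linear regression and the hinge loss}

We now specialize to the two problems considered by \citet{wa}, with $X=(x,y)$, $\nrm x\le1$, and ideal scores.

\begin{corollary}
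Let $L(X,w)=(x\cdot w-y)^2$ and suppose $|x\cdot\bw-y|\le\sigma$. Then, in any dimension, the step size of Corollary~\ref{cor:convex} gives
\[
\E\eps(\hat w_0)\le C\left[\frac{R^2+\sigma R}T+\Big(\frac{\sigma^2R^4\log T}{T^2}\Big)^{1/3}\right].
\]
If $\E xx^\top\succeq\lambda I$, the step size of Corollary~\ref{cor:strong} gives excess risk $\tilde O(\sigma^2/(\lambda T)^2)$.
\end{corollary}

\begin{proof}
Take $\beta=2$, $G=2\sigma$, $H=2\,\E xx^\top$, $\Lambda=2$ and $\mu=2\lambda$.
\end{proof}

The residual may depend on $x$ and need not be symmetric, so the linear model may be misspecified. For classification we use the soft-margin SVM objective.

\begin{corollary}
Let $L(X,w)=\max(1-y\,x\cdot w,0)+\lambda\nrm w^2$ with $y=\pm1$ and $\lambda>0$. Suppose that $\Pr(|1-y\,x\cdot\bw|\le s)\le\rho s$ for all $s>0$. Then the step size of Corollary~\ref{cor:strong} gives excess risk $\tilde O\big((\lambda+\rho)d/(\lambda T)^2\big)$.
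\end{corollary}

\begin{proof}
Almost every loss is differentiable at $\bw$, so the gradients there have mean zero. This forces $\nrm{2\lambda\bw}\le1$, and we may take $G=2$ and $\beta=\mu=2\lambda$. At $\bw+z$, the hinge term differs from its linearization at $\bw$ by at most $\nrm z$, and only when $|1-y\,x\cdot\bw|\le\nrm z$. Hence $\eps(\bw+z)\le(\lambda+\rho)\nrm z^2$, and (A3) holds with $\Lambda=2(\lambda+\rho)d$.
\end{proof}

\section{Limits of Curriculum Learning}
\label{sec:lower}

In this section the scores are ideal and the losses are $\beta$-smooth. The upper bounds above therefore apply with $\delta=0$ and $\Lambda=\beta d$.

\subsection{An omniscient teacher is no faster}

We show that the rates in Corollaries~\ref{cor:convex} and~\ref{cor:strong} cannot be improved by giving the teacher more information. Call a point \emph{reachable} if it lies in the convex hull of $w_0,\dots,w_T$, where
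\[
w_{t+1}=w_t-\eta_t\nabla L(X_t,w_t)
\]
for some examples $X_t$ in the support of $\cD$ and some step sizes $\eta_t\in[0,1/\beta]$. This covers every way of selecting, repeating or skipping examples, every schedule of such step sizes, and every averaging scheme.

The construction uses the vertices $v_0,\dots,v_k\in\R^k$ of a regular simplex, so that $\nrm{v_i}=1$, $v_i\cdot v_j=-1/k$ for $i\ne j$, and $\sum_iv_i=0$. The following lemma says that steps in these directions cannot cancel quickly.

\begin{lemma}
\label{lem:simplex}
Let $\xi_{t+1}=(1-\eta_t\lambda_t)\xi_t-\eta_tGv_{i_t}$ for $0\le t<n$, where $n\le T$, $\lambda_t\in[0,\beta]$, $\eta_t\in[0,1/\beta]$, and $\xi_0$ is arbitrary. Let $S=\sum_{t<n}\eta_t$. For every $0<m\le1/(2\beta)$,
\[
\sum_{t<n}\eta_t\nrm{\xi_t}\ge\frac{Gm}{4\sqrt k}\Big(S-\frac2\beta-\frac{6mT}k\Big).
\]
\end{lemma}

\begin{proof}
We may delete the steps with $\eta_t=0$ and assume $S>2/\beta$. Let $S_t=\sum_{j<t}\eta_j$, and set $\xi(s)=\xi_t$ for $s\in[S_t,S_{t+1})$. For $s\in[0,S-m)$ consider the window $W(s)=\{t:s<S_{t+1}\le s+m\}$. Let $N(s)$ be its cardinality and $\sigma(s)=\sum_{t\in W(s)}\eta_t$.

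The steps of a window, apart from its first, have total size less than $m$. Unrolling the recursion therefore gives
\[
\xi(s+m)=a\,\xi(s)-GV(s),\qquad V(s)=\sum_{t\in W(s)}a_t\eta_tv_{i_t},
\]
with $a\in[0,1]$ and $a_t\in[1-\beta m,1]\subseteq[\frac12,1]$. We claim that
\begin{equation}
\label{eq:window}
\nrm{V(s)}\ge\frac1{2\sqrt k}\Big(\sigma(s)-\frac{6mN(s)}k\Big).
\end{equation}
If $N\le k/2$, write $V=\sum_i\alpha_iv_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\ge\sigma/2$, where at most $k/2$ coefficients are non-zero. By Cauchy--Schwarz,
\[
\nrm V^2=\Big(1+\frac1k\Big)\sum_i\alpha_i^2-\frac1k\Big(\sum_i\alpha_i\Big)^2\ge\frac1k\Big(\sum_i\alpha_i\Big)^2\ge\frac{\sigma^2}{4k}.
\]
If $N>k/2$, separate the first step of the window from the rest. This gives $\nrm V\ge\frac12(\sigma-m)-m\ge\frac12(\sigma-6mN/k)$. In both cases \eqref{eq:window} follows.

A step $t$ belongs to $W(s)$ exactly when $s\in[S_{t+1}-m,S_{t+1})$. Hence $\int_0^{S-m}N\le mT$. This interval lies inside $[0,S-m)$ whenever $m\le S_{t+1}\le S-m$, and the remaining steps have total size at most $2m+1/\beta\le2/\beta$. Hence $\int_0^{S-m}\sigma\ge m(S-2/\beta)$. Finally, $G\nrm{V(s)}\le\nrm{\xi(s)}+\nrm{\xi(s+m)}$, so
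\[
G\int_0^{S-m}\nrm{V(s)}\,ds\le2\sum_{t<n}\eta_t\nrm{\xi_t}.
\]
Integrating \eqref{eq:window} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $G>0$, $\beta\ge16\mu>0$ and $T\ge\beta/\mu$. Put
\[
\cR=\min\Big\{\frac{G^2}{\mu T},\ \frac{\beta dG^2}{\mu^2T^2}\Big\}.
\]
There are a distribution over $\beta$-smooth, $\mu$-strongly convex losses on $\R^d$ satisfying (A2), and a point $w_0$ with $\mu\nrm{w_0-\bw}^2\le\cR$, such that every reachable $w$ satisfies
\[
\eps(w)\ge\frac\mu2\nrm{w-\bw}^2\ge c\,\cR .
\]
\end{theorem}

\begin{proof}
Let $k=\min\{d-1,\lfloor\mu T/\beta\rfloor\}\ge1$. We work in $\R^{k+1}$ and write $w=(\xi,h)$ with $\xi\in\R^k$ and $h\in\R$. Any remaining coordinates receive the loss $\frac\mu2\nrm\cdot^2$ and start at zero, where they stay. Let $\alpha=\sqrt{\mu/\beta}$, and let $\mathcal K$ be the convex cone $\{\nrm\xi\le\alpha h\}$. Take the uniform distribution over the losses
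\[
L(i,w)=\varphi(w)+G\,v_i\cdot\xi\quad(0\le i\le k),\qquad
\varphi(w)=\frac\mu2\nrm w^2+\frac\beta4\dist(w,\mathcal K)^2 .
\]
Half the squared distance to a closed convex set is convex and $1$-smooth. The losses are therefore $\beta$-smooth and $\mu$-strongly convex. The risk is $\varphi$, its minimizer is $\bw=0$, and (A2) holds.

For $h>0$ the second term of $\varphi$ equals $\frac b2(\nrm\xi-\alpha h)_+^2$, where $b=\frac\beta{2(1+\alpha^2)}\in[\frac\beta4,\frac\beta2]$. In this region $\nabla_\xi\varphi=\lambda\xi$ for some $\lambda=\lambda(w)\in[0,\beta]$, and $\partial_h\varphi=\mu h-b\alpha(\nrm\xi-\alpha h)_+$. In particular,
\begin{equation}
\label{eq:height}
\partial_h\varphi\le\mu h,\qquad \partial_h\varphi\le\frac32\mu h-\frac{\sqrt{\beta\mu}}4\nrm\xi .
\end{equation}
Start at $w_0=(0,h_0)$ with
\[
h_0=\frac{G\sqrt{\beta k/\mu}}{4608\,\mu T}.
\]
Since $k$ lies between $\frac12\min\{d,\mu T/\beta\}$ and $\min\{d,\mu T/\beta\}$, we have $\cR/2\le4608^2\mu h_0^2\le\cR$. It therefore suffices to show that $h_t\ge h_0/2$ for all $t\le T$, as this bound passes to convex combinations.

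By \eqref{eq:height}, $h_{t+1}\ge\frac{15}{16}h_t$, so all the $h_t$ are positive. Suppose that $t_1\le T$ is the first time with $h_{t_1}<h_0/2$, and let $t_0<t_1$ be the last earlier time with $h_{t_0}\ge h_0$. Then $h_t\le\frac43h_0$ for $t_0\le t<t_1$. Let $S=\sum_{t=t_0}^{t_1-1}\eta_t$. The first inequality in \eqref{eq:height} gives $h_0/2\le\frac43\mu h_0S$, so $S\ge3/(8\mu)$.

Apply Lemma~\ref{lem:simplex} to these steps with $m=k/(48\mu T)\le1/(2\beta)$. Both $2/\beta$ and $6mT/k$ are at most $1/(8\mu)\le S/3$. Thus
\[
\sum_{t=t_0}^{t_1-1}\eta_t\nrm{\xi_t}\ge\frac{GmS}{12\sqrt k}=\frac{G\sqrt k\,S}{576\,\mu T}.
\]
The second inequality in \eqref{eq:height} now yields
\[
h_{t_0}-h_{t_1}\le S\Big(2\mu h_0-\frac{G\sqrt{\beta\mu k}}{2304\,\mu T}\Big)=0,
\]
which contradicts $h_{t_0}-h_{t_1}>h_0/2$.
\end{proof}

\begin{corollary}
\label{cor:lower}
Let $d\ge2$ and $T\ge256\,G^2/(\beta R)^2$. There is a problem with convex $\beta$-smooth losses on $\R^d$, satisfying (A2) and $\nrm{w_0-\bw}\le R$, in which every reachable $w$ has
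\[
\eps(w)\ge c\left[\frac{\beta R^2+GR}T+\min\Big\{\frac{GR}{\sqrt T},\ \Big(\frac{\beta dG^2R^4}{T^2}\Big)^{1/3}\Big\}\right].
\]
\end{corollary}

\begin{proof}
Define $\mu$ so that the displayed minimum equals $\mu R^2$. The condition on $T$ gives $\mu\le\beta/16$. It also gives $G\le\beta RT$, and hence $GR/T\le\mu R^2$. If $\mu\ge\beta/T$, apply Theorem~\ref{thm:lower}, noting that $\cR=\mu R^2$ for this $\mu$. Otherwise take the single loss $\frac\beta{4T}\nrm w^2$ and $\nrm{w_0}=R$. Every iterate is then a multiple of $w_0$ by a factor of at least $(1-\frac1{2T})^T\ge\frac12$, so $\eps(w)\ge\beta R^2/(16T)$.
\end{proof}

These bounds match Corollaries~\ref{cor:convex} and~\ref{cor:strong} up to logarithmic factors. They also show when a curriculum begins to help. In the strongly convex case the best worst-case gain over uniform sampling is a factor of $\max\{1,\mu T/(\beta d)\}$, again up to logarithms.

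\subsection{A single score gives no acceleration}

We next show that both scores are needed. A \emph{single-score teacher} is offered $n$ fresh independent examples in each round. It observes either their global scores or their local scores, the same kind throughout, and nothing else. It picks one of the examples and a step size in $[0,1/\beta]$, and at the end it picks a convex combination $\hat w$ of the iterates. Its choices may be randomized, and may depend on $\cD$ and on all the scores observed so far. Uniform sampling is a special case.

\begin{theorem}
\label{thm:single}
For all $\mu,G,R>0$ and all $T,n$ there is a one-dimensional problem with quadratic losses, satisfying (A1)--(A4) with $\beta=\Lambda=\mu$ and $|w_0-\bw|=R$, on which every single-score teacher has
\[
\E\eps(\hat w)\ge\frac15\min\Big\{\mu R^2,\ \frac{G^2}{\mu T}\Big\}.
\]
For $\mu=G/(R\sqrt T)$ the right side equals $GR/(5\sqrt T)$.
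\end{theorem}

\begin{proof}
Let $X=(s,U)$, where $s$ is a uniform sign and $U$ is independent of $s$ and uniform on $[0,A]$. Let
\[
L(X,w)=\frac\mu2\Big(w-\frac{Gs}\mu\Big)^2+U,\qquad w_0=R .
\]
Then $\bw=0$ and $\eps(w)=\mu w^2/2$. Each iterate is a convex combination of $R$ and $\pm G/\mu$. Hence the quadratic term of every observed score, and also $\eps(\hat w)$, is at most $Q=2\mu\max\{R,G/\mu\}^2$.

Given the past and the sign $s$, an observed score is uniform on a shift of $[0,A]$ by at most $Q$. Its law is thus within total variation distance $Q/A$ of the uniform law on $[0,A]$. We couple the scores one at a time. With probability at least $1-nTQ/A$, the run then coincides with a run in which the teacher is shown uniform numbers independent of all the signs.

In the latter run, condition on these numbers and on the teacher's coins. The selected signs $s_t$ are independent and uniform, and $\hat w=\alpha R+\sum_{t<T}\alpha_tGs_t/\mu$ for fixed coefficients that sum to one. By Cauchy--Schwarz,
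\[
\E\eps(\hat w)=\frac\mu2\Big(\alpha^2R^2+\frac{G^2}{\mu^2}\sum_t\alpha_t^2\Big)
\ge\frac{\mu/2}{R^{-2}+T\mu^2/G^2}\ge\frac14\min\Big\{\mu R^2,\frac{G^2}{\mu T}\Big\}.
\]
The expected excess risks of the two runs differ by at most $nTQ^2/A$. Taking $A$ large proves the claim.
\end{proof}

The term $U$ represents loss that no hypothesis can remove. It obscures each score separately and cancels in their difference.

\subsection{Greedy selection keeps the usual noise floor}

A one-step analysis suggests always presenting the example that looks best. We consider two such rules, both with access to the entire training set. Rule (i) selects the example with the largest $\Upsilon-\Psi$, in the spirit of \citet{mindermann}. Rule (ii) selects the example that minimizes $\nrm{w_{t+1}-\bw}$, as in \citet{liu}. Both can leave a floor of order $\eta$, even on a quadratic problem in the plane.

\begin{theorem}
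\label{thm:greedy}
Let $\mu,G>0$ and fix a step size $0<\eta<1/\mu$. There is a problem with four quadratic losses on $\R^2$, satisfying (A1)--(A4) with $\beta=\mu$ and $\Lambda=2\mu$, that has the following property. For each of the rules (i) and (ii) there is a starting point within distance $G/\mu$ of $\bw$ from which every convex combination of the iterates has excess risk at least $\eta G^2/72$.
\end{theorem}

\begin{proof}
Let $a=G/3$ and $\nu=a\sqrt{\eta\mu}/2$. Let $X$ be uniform on the four points $(\pm a,\nu)$, $(\pm2a,-\nu)$, and let $L(X,w)=\frac\mu2\nrm{w+X/\mu}^2$. Then $\bw=0$, $\bg(X)=X$, $\nrm X\le G$, and a step maps $w$ to $(1-\eta\mu)w-\eta X$. Put $r=\eta a/(2-\eta\mu)$, and note that $\eta a/2<r<\eta a$ and $\nu^2/\mu=\eta a^2/4$. Both rules select an example whose first coordinate has the same sign as that of $w$.

Rule (i) maximizes $X\cdot w$. At $w=(\pm2r,\nu/\mu)$ it prefers $(\pm2a,-\nu)$ to $(\pm a,\nu)$ by the margin $2ar-2\nu^2/\mu>0$. The next iterate is $(\mp2r,\nu/\mu)$.

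Rule (ii) minimizes $\eta\nrm X^2-2(1-\eta\mu)X\cdot w$. At $w=(\pm r,-\nu/\mu)$ it prefers $(\pm a,\nu)$ to $(\pm2a,-\nu)$ by the margin $3\eta a^2-2(1-\eta\mu)(ar+2\nu^2/\mu)>0$. The next iterate is $(\mp r,-\nu/\mu)$.

Along each of these orbits the second coordinate is constant, so the excess risk of any convex combination is at least $\nu^2/(2\mu)=\eta G^2/72$.
\end{proof}

On the same problem, when $\eta\le1/(12\mu)$, the floor \eqref{eq:floor} of the two-score curriculum is $O(\mu\eta^2G^2\log T+\eta G^2/T^2)$. The greedy rules correct the noisy coordinate and, in doing so, bias the other one.

\section{Summary and Discussion}

We determined, up to logarithmic factors, the best worst-case rate that any curriculum can give SGD on smooth convex losses. It is attained by a rule with the two monotonicity properties identified by \citet{wa}: an example is more likely to be used when it is globally easier, and when it is locally harder. In the worst case, either preference alone gains nothing, while the two together gain as much as complete knowledge of the problem. The required bias is mild, since no example is accepted more than three times as often as another. Selecting greedily can lose the entire gain.

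The results have several limitations. The lower bounds are worst-case statements, and particular distributions may allow faster teaching or a benefit from a single score. They assume step sizes of at most $1/\beta$, and the matching bound is proved for $\Lambda=\beta d$, so special families such as least squares may admit better rates. The upper bound requires a reference model, and it guarantees accuracy only down to a constant multiple of that model's excess risk. Whether the logarithmic factors are necessary, and what two scores can achieve for learners with momentum or for non-convex losses, remains open.

\end{document}
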